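# Minkowski tensors for uniformly transversal unions of smooth sets: the exact order of $n$-point information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specific surface area of a random set can be read off its two-point function. We determine how many points are needed for the other Minkowski tensors when the interface has edges and corners. For random unions of smooth domains in $\mathbb R^d$ with uniformly regular and uniformly transversal boundaries, the mean of $\Phi_k^{r,s}$, $k\le d-1$, is determined by the $(d-k+1)$-point function if $s$ is even, and by the $(d-k+2)$-point function if $s$ is odd. These numbers are optimal for every tensor $\Phi_k^{0,s}$ that does not vanish on all convex bodies. No stationarity, convexity or independence is assumed. The main step shows that $l+1$ points determine the mean measure of the edges of codimension $l\ge2$, including the joint distribution of their normals. If the boundaries are transversal but the angles are not bounded below, then $2(d-k)+1$ points suffice under moment conditions. If two smooth domains may touch, no finite number of points determines the mean of any $\Phi_k^{0,s}$ with $k\le d-2$ and $s$ even.

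*Keywords:* tensor valuations, $n$-point probability functions, support measures, Euler characteristic, digitized image analysis

2020 MSC: 60D05 · 53C65 · 52A22 · 44A12 · 68U10

## 1 Introduction

Two families of descriptors are widely used for porous media, composites and rough surfaces. The first consists of the $n$-point functions
$$S_n(x_1,\dots,x_n)=\mathbb P(x_1,\dots,x_n\in Z)$$
of a random closed set $Z\subset\mathbb R^d$ [17]. The second consists of the Minkowski tensors $\Phi_k^{r,s}$, which include the surface area, the integrated mean curvature and the Euler characteristic. Hug, Klatt and Pabst [7] motivate their estimators for these tensors as a robust way to access $n$-point information. They stress that applications lead to unions of sets with positive reach, whose boundaries have edges and corners. This raises the question of which $n$ is meant, and whether it is finite.

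Minkowski functionals are often described as containing correlations of every order [1]. For a union of balls, this is correct for the correlation functions of the centers [11, 13]. For the functions $S_n$ of the medium itself, the answer is known if $k=d-1$. The slope of $S_2$ yields the surface area and the unoriented normal distribution [5, 6], and $S_3$ yields the oriented one; see Kiderlen and Rataj [8] and the work of Schneider and Rataj cited there.

Less is known about curvature. Higher derivatives of $S_2$ give particular averages over the dihedral angles [4] and over the principal curvatures [9], but these averages are not Minkowski functionals. The closest earlier result is due to Lachièze-Rey [10], who expressed the mean Euler characteristic of planar sets with $C^{1,1}$ boundary through $S_3$. He also treated unions of axis-parallel rectangles, and he asked for an extension to higher dimensions and to all Minkowski functionals. His method uses the Euler characteristic of a digitization, which is biased at general corners.

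Here, we answer this question for all dimensions and all tensors, on a class of sets with edges and corners. With $m=d-k\ge1$, the results are as follows.

| Boundaries of the united smooth domains | Number of points | Theorem |
|---|---|---|
| uniformly transversal | $m+1$ for even $s$, $m+2$ for odd $s$; optimal for all nonzero $\Phi_k^{0,s}$ | 4.2, 5.1 |
| transversal, with moment conditions | at most $2m+1$ | 4.5 |
| allowed to touch | no finite number if $m\ge2$, $r=0$ and $s$ is even | 5.2 |

In all three cases the individual domains satisfy a uniform regularity bound. The second case includes Boolean models of balls whose radii are bounded above and away from zero.

For uniformly transversal unions we obtain more than the tensors (Theorem 4.1). In $\mathbb R^3$, for instance, $S_3$ determines the mean length of the edges and the distribution of their pairs of normals. Similarly, $S_4$ determines the mean number of corners and the distribution of their triples of normals. As a further consequence, there are multigrid convergent estimators that are polynomials of degree $m+1$ or $m+2$ in the voxel values (Corollary 4.4).

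The difficulty lies in the orientations. Each additional test point reveals one more face at a corner, but only up to the sign of its normal. Spending another point on this sign would miss the optimal order. We recover the sign from a second-order term instead, by means of a uniqueness theorem for products of support functions of triangles (Lemma 3.3).

Section 2 introduces the class of sets and the notion of order. Section 3 contains the asymptotic expansions and the uniqueness theorem. The determination results are proved in Section 4 and the lower bounds in Section 5.

## 2 Minkowski tensors of transversal unions

Let $d\ge2$ and fix an integer $M\ge2$. A *domain* is a closed $d$-dimensional $C^2$ submanifold of $\mathbb R^d$ with boundary. It may be empty, unbounded or disconnected. For a domain $A_i$, let $g_i$ be the signed distance from $\partial A_i$, positive inside and truncated at $\pm1/M$. We always assume:

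**(R)** On $\{|g_i|<1/M\}$, the function $g_i$ is of class $C^2$, and its Hessian $H_i$ is bounded by $M$ and locally Lipschitz with constant $M$.

On this set, $u_i:=\nabla g_i$ is a unit vector and $H_iu_i=0$. A locally finite family of domains is *transversal* if, at each point, the normals of the boundaries through that point are linearly independent. The uniform version is:

**(T)** If $|g_i(x)|<1/M$ for all $i$ in an index set $I$, then $|\bigwedge_{i\in I}u_i(x)|\ge1/M$.

Let $\Omega_M$ be the set of families $(A_1,\dots,A_M)$ satisfying (R) and (T). With locally uniform convergence of the $g_i$, it is a compact metrizable space, by the Arzelà–Ascoli theorem. Every finite transversal family of compact $C^3$ domains, padded with empty sets, belongs to some $\Omega_M$. Since the $A_i$ may be disconnected, the number of grains is not restricted. We write
$$Z=\bigcup_iA_i,\qquad K=\bigcap_i\{g_i\le0\}.$$
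Then $\mathbf 1_K=1-\mathbf 1_Z$ almost everywhere, and the $u_i$ are outer normals of $K$.

For an ordered tuple $I=(i_1,\dots,i_l)$ of distinct indices, let $\Sigma_I=\{g_{i_1}=\dots=g_{i_l}=0\}$, equipped with the measure $\sigma_I=|u_{i_1}\wedge\dots\wedge u_{i_l}|^{-1}\mathcal H^{d-l}$. By (R) and (T), the $g_i$ that are small at a given point can be completed to coordinates on a ball of uniform radius, with uniform bounds. Hence, for bounded $V$, small $\eta$ and $J$ disjoint from $I$,
$$\sigma_I\big(V\cap\{|g_j|\le\eta\text{ for all }j\in J\}\big)=O(\eta^{|J|}).\tag{2.1}$$
All $O$-terms are uniform on $\Omega_M$, whereas $o$-terms refer to a fixed family.

Let $P$ be a polynomial in the entries of $l$ matrices. The *edge measure* $\mu_l[P]$ on $\mathbb R^d\times(\mathbb S^{d-1})^l$ is defined by
$$\int\varphi\,d\mu_l[P]=\sum_I\int_{\Sigma_I\cap K}\varphi(x,u_{i_1},\dots,u_{i_l})\,P(H_{i_1},\dots,H_{i_l})\,d\sigma_I .$$
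We put $\mu_l=\mu_l[1]$. This measure is symmetric in the normals, and $\mu_0$ is Lebesgue measure on $K$. The sum of $\mu_1[P]$ and its image under $(x,u)\mapsto(x,-u)$ is denoted by $\tilde\mu_1[P]$. For linearly independent $\mathbf u=(u_1,\dots,u_l)$, let
$$E(\mathbf u)=\{w:u_i\cdot w=0\text{ for all }i\},\qquad W(\mathbf u)=\{w:u_i\cdot w<0\text{ for all }i\}.$$

The intersections $A_J=\bigcap_{j\in J}A_j$ of a transversal family have locally positive reach. The support measures of $Z$ are therefore given by $\Lambda_k(Z,\cdot)=\sum_{J\ne\emptyset}(-1)^{|J|-1}\Lambda_k(A_J,\cdot)$; see [14]. Throughout, $0\le k\le d-1$ and $m=d-k$. The Minkowski tensors in a bounded Borel window $V$ are
$$\Phi_k^{r,s}(Z;V)=\frac1{r!\,s!}\frac{\omega_m}{\omega_{m+s}}\int_{V\times\mathbb S^{d-1}}x^ru^s\,\Lambda_k(Z,d(x,u)),$$
where $\omega_m=\mathcal H^{m-1}(\mathbb S^{m-1})$. For stationary $Z$ we write $\overline\Phi_k^{0,s}(Z)=\mathbb E\,\Phi_k^{0,s}(Z;[0,1]^d)$.

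**Lemma 2.1.** *For a transversal family and a bounded Borel function $\varphi$ with bounded support,*
$$\int\varphi\,d\Lambda_k(Z,\cdot)=\frac{(-1)^{m-1}}{\omega_m}\sum_{l=1}^m\frac1{l!}\sum_{|I|=l}\int_{\Sigma_I\cap K}\int_{N_I}\varphi(x,-v)\operatorname{tr}_{m-l}\Big(\sum_{i\in I}\lambda_iH_i\Big|_{E}\Big)\,\mathcal H^{l-1}(dv)\,\mathcal H^{d-l}(dx).\tag{2.2}$$
*Here $N_I$ is the set of unit vectors $v=\sum_{i\in I}\lambda_iu_i$ with $\lambda_i\ge0$, $E$ is the tangent space of $\Sigma_I$, and $\operatorname{tr}_j$ is the $j$th elementary symmetric function of the eigenvalues.*

*Proof.* The boundary of $A_J$ is the disjoint union, over $\emptyset\ne I\subset J$, of the sets $\Sigma_I\cap\{g_j>0,\ j\in J\setminus I\}$. There the outer unit normals are the vectors $-v$ with $v\in N_I$. For small $t>0$, the map $(x,v,t)\mapsto x-tv$ has Jacobian $t^{l-1}\det(\mathrm{id}-t\sum\lambda_iH_i|_E)$. By the local Steiner formula, the coefficient of $t^{m-1}$ is the density of $\omega_m\Lambda_k(A_J,\cdot)$. Summation over $J\supset I$ produces the factor $(-1)^{l-1}\prod_{j\notin I}(1-\mathbf 1\{g_j>0\})$, which equals $(-1)^{l-1}\mathbf 1_K$ on $\Sigma_I$. The factor $1/l!$ accounts for the orderings of $I$. ∎

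The following notion is a continuous analogue of the order of a predicate in the sense of Minsky and Papert [12]. A finite signed Borel measure $\mathbb D$ on $\Omega_M$ is *$n$-null* if
$$\int\mathbf 1_K(z_1)\cdots\mathbf 1_K(z_q)\,d\mathbb D=0\quad\text{for almost all }(z_1,\dots,z_q),\quad 0\le q\le n.$$
If the unions of two random families have the same $S_n$, then the difference of their distributions is $n$-null.

A bounded measurable functional $F$ on $\Omega_M$ has *order at most $n$* if $\int F\,d\mathbb D=0$ for every $n$-null $\mathbb D$. The same definition applies to measure-valued functionals whose variation on bounded sets is uniformly bounded. Linear combinations and bounded pointwise limits do not increase the order.

**Lemma 2.2.** *Suppose that a measure-valued functional $\nu$ has order at most $n$, and let $\varphi$ be bounded and Borel with bounded support. Then, for $\eta>0$,*
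$$\iint\varphi(x,\mathbf u,\mathbf w)\prod_{a=1}^q\mathbf 1_K(x+\eta w_a)\,d\mathbf w\,\nu(d(x,\mathbf u))$$
*has order at most $n+q$.*

*Proof.* Substitute $z_a=x+\eta w_a$. If $\mathbb D$ is $(n+q)$-null, then $\prod_a\mathbf 1_K(z_a)\,\mathbb D$ is $n$-null for almost all $(z_1,\dots,z_q)$, and so it annihilates $\nu$. Now apply Fubini's theorem. ∎

## 3 Asymptotics at edges and corners

We first show that each curvature factor costs one point.

**Lemma 3.1.** *Let $l\ge1$, and let $P'$ be the product of $P$ and one matrix entry.*

*(a) If $\mu_l[P]$ has order at most $n$, then $\mu_l[P']$ has order at most $n+1$.*

*(b) If $\tilde\mu_1[P]$ has order at most $n$, then $\tilde\mu_1[P']$ and $\mu_1[P]$ have order at most $n+1$.*

*Proof.* Let the entry belong to the $i$th matrix. By (T), there is $c=c(d,M)>0$ such that
$$G(\mathbf u)=\{w\in u_i^\perp:|w|\le1,\ u_j\cdot w\le-c\text{ for }j\ne i\}$$
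contains a $(d-1)$-ball of radius $c$. The Gram matrix of the quadratic forms on $u_i^\perp$ in $L^2(G(\mathbf u))$ is therefore uniformly invertible. Hence there is a bounded Borel function $\beta$ such that $-\frac12\int_{G(\mathbf u)}\beta(\mathbf u,w)H(w,w)\,dw$ is the required entry of $H$, for every symmetric $H$ with $Hu_i=0$.

Let $\zeta=2\cdot\mathbf 1_{[-1,1]}-\mathbf 1_{[-2,2]}$ and
$$D_\eta(x,\mathbf u)=\frac1\eta\int_{G(\mathbf u)}\int_{\mathbb R}\beta(\mathbf u,w)\,\zeta(t/\sqrt\eta)\,\mathbf 1_K\big(x+\eta(w+tu_i)\big)\,dt\,dw.$$
Suppose that $x\in\Sigma_I$ and $g_j(x)<-2\eta$ for all $j\notin I$. For small $\eta$, only the $i$th boundary can then exclude the test point from $K$. The point lies in $K$ exactly if $t\le t_0$, where $t_0=O(\eta)$ and $t_0=-\frac\eta2H_i(w,w)+o(\eta)$. Since $\int_{-\infty}^0\zeta=0$, the inner integral equals $\beta t_0$. Thus $D_\eta$ is bounded at these points and converges to the required entry.

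The remaining points of $\Sigma_I\cap K$ have measure $O(\eta)$ on bounded sets, by (2.1), and there $D_\eta=O(\eta^{-1/2})$. Consequently $\int\varphi D_\eta\,d\mu_l[P]\to\int\varphi\,d\mu_l[P']$ boundedly. Lemma 2.2 gives (a).

For $l=1$ we can choose $\beta$ even in $u$. Then $D_\eta$ is even in $u$, and the same argument applies to $\tilde\mu_1$. Finally,
$$\int\varphi(x,u)\int_{\{|w|\le1,\ u\cdot w\le-1/2\}}\mathbf 1_K(x+\eta w)\,dw\;d\tilde\mu_1[P]$$
converges boundedly to a positive constant times $\int\varphi\,d\mu_1[P]$. ∎

Next we place one or two points near an edge, inside its tangent cone. For $q\in\{1,2\}$ and $\mathbf w=(w_1,\dots,w_q)$, put
$$h_{\mathbf w}(u)=\max\{0,u\cdot w_1,\dots,u\cdot w_q\}.$$
We write $\mathbf u$ for the first $l$ normals and $u,u'$ for the next two. Let $X(\mathbf u,u)$ be the vector in the span of $u_1,\dots,u_l,u$ that is orthogonal to $u_1,\dots,u_l$ and satisfies $X\cdot u=1$.

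**Lemma 3.2.** *Let $l\ge0$, and let $\varphi(x,\mathbf u,\mathbf w)$ be smooth with compact support in $\{\mathbf w\in W(\mathbf u)^q\}$. Then*
$$F(\eta):=\iint\varphi\prod_{a=1}^q\mathbf 1_K(x+\eta w_a)\,d\mathbf w\,d\mu_l=F_0-\eta F_1+\eta^2F_2+o(\eta^2),$$
*and the remainder is also $O(\eta^2)$. Here $F_0=\iint\varphi\,d\mathbf w\,d\mu_l$ and*
$$F_1=\iint\varphi\,h_{\mathbf w}(u)\,d\mathbf w\,d\mu_{l+1},$$
$$F_2=\frac12\iint\varphi\,\big(h_{\mathbf w}(u)h_{\mathbf w}(u')-h_{\mathbf w}(u)^2\,X(\mathbf u,u)\cdot u'\big)\,d\mathbf w\,d\mu_{l+2}+R.\tag{3.1}$$
*The term $R$ is a finite sum of integrals of fixed bounded Borel functions with bounded support against measures $\mu_{l+1}[P]$, where $P$ is $1$ or a matrix entry. If $l=0$ and $\varphi(x,-\mathbf w)=\varphi(x,\mathbf w)$, then the functions belonging to the matrix entries are even in $u$.*

*Proof.* Fix $I$ and write $h=h_{\mathbf w}$. On the support of $\varphi$ we have $g_i(x+\eta w_a)<0$ for $x\in\Sigma_I$, $i\in I$ and uniformly small $\eta$. Hence
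$$\mathbf 1_K(x)\prod_a\mathbf 1_K(x+\eta w_a)=\prod_{j\notin I}\big(\mathbf 1\{g_j(x)\le0\}-b_j\big),\qquad b_j=\mathbf 1\{g_j(x)\le0<\max_ag_j(x+\eta w_a)\}.$$
Expand the product. The term without any $b_j$ gives $F_0$. Terms with at least three factors $b_j$ contribute $O(\eta^3)$, by (2.1).

In a term with two factors $b_jb_{j'}$, use $g_j/\eta$ and $g_{j'}/\eta$ as coordinates. In the limit they range over $(-h(u_j),0]\times(-h(u_{j'}),0]$. Summing over unordered pairs gives the first part of (3.1).

It remains to consider a single factor $b_j$, which enters with a minus sign. Let $\theta_t$ be the flow of the $C^1$ vector field $X=X(u_I,u_j)$. It preserves $g_i$ for $i\in I$ and increases $g_j$ at unit rate. By the coarea formula, the substitution $x=\theta_t(y)$ with $y\in\Sigma_{(I,j)}$ turns $d\sigma_I$ into $\det D\theta_t(y)\,dt\,d\sigma_{(I,j)}$. Taylor's formula shows that $g_j(\theta_t(y)+\eta w_a)>0$ exactly if $t>-\tau_a$, where
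$$\tau_a=\eta\,u_j\cdot w_a+\eta^2\Big(\tfrac12H_j(w_a,w_a)-(u_j\cdot w_a)H_j(X,w_a)\Big)+o(\eta^2).$$
So $b_j=1$ means $-\tau<t\le0$, with $\tau=\max\{0,\tau_1,\dots,\tau_q\}=\eta h(u_j)+O(\eta^2)$. For almost all $\mathbf w$, the maximum defining $h(u_j)$ is attained only once. Then $\tau=\eta h(u_j)+\eta^2\tau'+o(\eta^2)$, where $\tau'$ is either $0$ or the bracket above for the maximizing $a$.

Replace, for the moment, the factors $\mathbf 1\{g_{j'}(\theta_t(y))\le0\}$ by $\mathbf 1\{g_{j'}(y)\le0\}$. The integral over $t$ is then
$$\eta\,\varphi\,h(u_j)+\eta^2\Big(\varphi\tau'-\tfrac12h(u_j)^2\operatorname{div}(\varphi X)\Big)+o(\eta^2),$$
where $\varphi$ is read as the function $x\mapsto\varphi(x,u_I(x),\mathbf w)$. The bracket is an affine function of the Hessians. This gives $-\eta F_1+\eta^2R$.

The replacement matters only where $g_{j'}(y)=O(\eta)$ for some $j'$. Points with two such indices contribute $O(\eta^3)$. For one index, put $t=\eta z$ and $g_{j'}(y)=\eta z'$. The correction is $\eta^2$ times the integral over $\Sigma_{(I,j,j')}\cap K$ of
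$$\varphi\int_{-h(u_j)}^0\int_{\mathbb R}\big(\mathbf 1\{z'+zX\cdot u_{j'}\le0\}-\mathbf 1\{z'\le0\}\big)\,dz'\,dz=\tfrac12\varphi\,h(u_j)^2X\cdot u_{j'},$$
up to $o(\eta^2)$. This gives the second part of (3.1). All errors are $O(\eta^2)$ by (R), (T) and (2.1), which also justifies the integration over $\mathbf w$.

If $l=0$, then $X=u$, and the part of the bracket that is linear in $H$ equals $\varphi\,(\tau'-\frac12h(u)^2\operatorname{tr}H)$. Its second factor is invariant under $(u,\mathbf w)\mapsto(-u,-\mathbf w)$. This proves the last assertion. ∎

The next lemma inverts the transforms appearing in $F_1$ and $F_2$. Let $\pi_E$ denote orthogonal projection onto a subspace $E$.

**Lemma 3.3.** *Let $W\subset\mathbb R^d$ be nonempty and open, with $W+E=W$.*

*(a) Let $\rho$ be a finite signed measure on a compact set of unit vectors $u$ with $\pi_Eu\ne0$. If $\int\max\{0,u\cdot w\}\,d\rho=0$ for all $w\in W$, then $\rho$ is odd and $\int u\,d\rho=0$.*

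*(b) Let $\rho$ be a finite signed measure on a compact set of pairs $(u,u')$ of unit vectors for which $\pi_Eu,\pi_Eu'$ are linearly independent. Suppose that $\rho$ is symmetric, is odd in each variable, and satisfies $\int f(u)\,u'\,d\rho=0$ for all continuous $f$. If*
$$\Theta(\mathbf w):=\int h_{\mathbf w}(u)h_{\mathbf w}(u')\,d\rho=0\qquad\text{for all }\mathbf w\in W^2,$$
*then $\rho=0$.*

*Proof.* *Step 1: we may assume $W=\mathbb R^d$.* Let $\xi_1,\xi_2$ be independent standard Gaussian vectors in $E$. For $t>0$, the function $\Theta_t(\mathbf w)=\mathbb E\,\Theta(w_1+t\xi_1,w_2+t\xi_2)$ vanishes on $W^2$. For fixed $(u,u')$, its integrand is the convolution of a function of polynomial growth on $\mathbb R^4$ with a Gaussian density, evaluated at $(u\cdot w_a,u'\cdot w_a)_{a=1,2}$. The covariances range over a compact set of positive definite matrices. Hence $\Theta_t$ is real analytic and vanishes identically. Letting $t\to0$ gives $\Theta\equiv0$.

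The same argument applies in (a). Comparing $w$ and $-w$ then gives $\int u\cdot w\,d\rho=\int|u\cdot w|\,d\rho=0$ for all $w$. The cosine transform is injective on even measures [15, Section 3.5], so (a) follows.

*Step 2: planar projections.* Fix a two-dimensional subspace $L$. For continuous functions $f,f'$ on $L$ that are positively homogeneous of degree one, put
$$\mathcal B(f,f')=\int f(\pi_Lu)f'(\pi_Lu')\,d\rho.$$
This form is symmetric, and it vanishes if one argument is even or linear. We claim that $\mathcal B=0$.

Let $0,w_1,w_2$ be the vertices of a nondegenerate triangle in $L$. Twice the odd part of $h_{\mathbf w}$ is a linear function minus the median of $0,u\cdot w_1,u\cdot w_2$. It is piecewise linear, with a nonzero kink along each of the three lines orthogonal to the sides. Any three distinct lines through the origin arise in this way, and $\mathcal B(f,f)=0$ for the resulting function $f$.

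Now take four distinct lines. The odd piecewise linear functions with kinks only on these lines form a two-dimensional space modulo linear functions. The four triples of lines give four pairwise nonproportional elements on which the quadratic form vanishes. Hence $\mathcal B$ vanishes on this space.

Fix two lines $\ell_1,\ell_2$, and let $f_\ell$ be the function belonging to $\ell_1,\ell_2,\ell$. We have shown that $\mathcal B(f_\ell,f_{\ell'})=0$ for all $\ell,\ell'$. An odd piecewise linear function with kinks only on $\ell_1,\ell_2$ is linear. Thus the $f_\ell$ and the linear functions span all odd piecewise linear functions, and the claim follows by uniform approximation on the unit circle.

*Step 3: a differential equation for $\rho$.* Let $f_\varepsilon(y,z)=yz^2/(y^2+\varepsilon^2z^2)$, with $f_\varepsilon(0,0)=0$. By Step 2,
$$\int f_\varepsilon(u\cdot a,u\cdot b)\,f_\varepsilon(u'\cdot b,u'\cdot a)\,d\rho=0\qquad\text{for all }a,b\in\mathbb R^d.$$
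Multiply by Schwartz functions $\psi(a)\psi'(b)$ and integrate over $a,b$. The variables $(y,z,y',z')=(u\cdot a,u\cdot b,u'\cdot b,u'\cdot a)$ then carry a Schwartz density, with bounds uniform on the support of $\rho$. Only the part of this density that is odd in both $y$ and $y'$ contributes. This part is $yy'$ times a rapidly decreasing function. Since $|yf_\varepsilon(y,z)|\le z^2$, dominated convergence gives
$$\int\Big(\mathrm{p.v.}\!\int\psi(a)\frac{(u'\cdot a)^2}{u\cdot a}\,da\Big)\Big(\mathrm{p.v.}\!\int\psi'(b)\frac{(u\cdot b)^2}{u'\cdot b}\,db\Big)\,d\rho=0.\tag{3.2}$$

Put $\kappa(y)=y\log|y|$ and $G_\psi(u)=\int\psi(a)\kappa(u\cdot a)\,da$. Since $\kappa''=\mathrm{p.v.}\,1/y$, the integrand in (3.2) is $\mathcal D(G_\psi\otimes G_{\psi'})$, where
$$\mathcal D\Psi(u,u')=\partial_t^2\partial_{t'}^2\Psi(u+tu',u'+t'u)\big|_{t=t'=0}.$$
Choose $\psi=Y(-\nabla)\gamma$, where $\gamma$ is the standard Gaussian density and $Y$ is a homogeneous polynomial of odd degree $j\ge3$. Integration by parts gives $G_\psi(u)=c_jY(u)|u|^{1-j}$. Here $c_j$ is the value of the distribution $\kappa^{(j)}$ on the one-dimensional Gaussian density. It is nonzero, because the Fourier transform of $\kappa^{(j)}$ is a nonzero multiple of $|\xi|^{j-2}$.

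Every odd polynomial on the sphere arises in this way. By polynomial approximation in $C^4$,
$$\int\mathcal D\Psi\,d\rho=0\tag{3.3}$$
for every smooth $\Psi$ on $(\mathbb S^{d-1})^2$ that is odd in each variable. Here $\Psi$ is extended so as to be positively homogeneous of degree one in each variable.

*Step 4: solvability.* Let $\mathcal V$ be the manifold of linearly independent pairs of unit vectors, and let $\alpha\in(0,\pi)$ be their angle. Let $\partial$ be the vector field on $\mathcal V$ that rotates $u$ away from $u'$ at unit speed in their common plane. Define $\partial'$ in the same way with $u$ and $u'$ exchanged. Polar coordinates in this plane give
$$\mathcal D=\sin^4\!\alpha\;(\partial^2+1)(\partial'^2+1).$$
Each orbit of $\partial$ or $\partial'$ crosses $\{\alpha=\pi/2\}$ exactly once and transversally. Solving two linear ordinary differential equations with zero initial data on this hypersurface, we find for each $\Xi\in C^\infty(\mathcal V)$ a smooth solution of $\mathcal D\Psi=\Xi$.

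The operator $\mathcal D$ commutes with $u\mapsto-u$ and with $u'\mapsto-u'$. So if $\Xi$ is odd in each variable, we may assume the same of $\Psi$. Multiply $\Psi$ by a smooth function of $(u\cdot u')^2$ that equals one near the support of $\rho$ and vanishes near $(u\cdot u')^2=1$. Then (3.3) gives $\int\Xi\,d\rho=0$. Since $\rho$ is odd in each variable, $\rho=0$. ∎

## 4 Determination by $n$-point functions

### 4.1 Edges and corners

**Theorem 4.1.** *Let $P$ be a polynomial of degree $p$. On $\Omega_M$, the edge measure $\mu_l[P]$ has order at most $l+p+1$ for $2\le l\le d$. The measures $\tilde\mu_1[P]$ and $\mu_1[P]$ have order at most $p+2$ and $p+3$, respectively.*

*Proof.* By Lemma 3.1, it suffices to prove the statements

$(*_l)$: $\mu_l$ has order at most $l+1$, where $\mu_1$ is to be replaced by $\tilde\mu_1$.

Statement $(*_0)$ holds by definition. If $(*_l)$ holds, then $F(\eta)$ in Lemma 3.2 has order at most $l+1+q$ for small $\eta$, by Lemma 2.2. For $l=1$, note that replacing $\mu_1$ by $\tilde\mu_1$ does not change $F(\eta)$, since the test points belonging to a reversed normal lie outside $K$. Taking bounded limits successively, we see that $F_0$, $F_1$ and $F_2$ have order at most $l+1+q$.

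For a signed measure $\mathbb D$, write $\bar\mu_j=\int\mu_j\,d\mathbb D$. Suppose that $(*_l)$ holds and that $\mathbb D$ is $(l+2)$-null. Disintegrate $\bar\mu_{l+1}$ with respect to the $(x,\mathbf u)$-marginal of its variation measure. By (T), the resulting measures $\rho_{x,\mathbf u}$ are supported in $\{|\pi_{E(\mathbf u)}u|\ge1/M\}$. Since $\mathbb D$ annihilates $F_1$ for $q=1$ and all $\varphi$, almost every $\rho_{x,\mathbf u}$ satisfies the hypothesis of Lemma 3.3(a) with $E=E(\mathbf u)$ and $W=W(\mathbf u)$. Hence
$$\bar\mu_{l+1}\text{ is odd in the last normal and annihilates all integrands that are linear in it.}\tag{4.1}$$
For $l=0$, this proves $(*_1)$.

Now suppose that $(*_l)$ and $(*_{l+1})$ hold, where $l+2\le d$, and let $\mathbb D$ be $(l+3)$-null. Apply Lemma 3.2 with $q=2$, taking $\varphi$ even in $\mathbf w$ if $l=0$. Then $\mathbb D$ annihilates $F_2$. It annihilates $R$ by $(*_{l+1})$ and Lemma 3.1. By (4.1) with $l+1$ in place of $l$, it also annihilates the term of (3.1) that is linear in $u'$. Therefore
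$$\iint\varphi\,h_{\mathbf w}(u)h_{\mathbf w}(u')\,d\mathbf w\,d\bar\mu_{l+2}=0.\tag{4.2}$$
By (4.1) and symmetry, $\bar\mu_{l+2}$ is odd in $u$ and in $u'$. For $l=0$, it follows that (4.2) also holds for $\varphi$ odd in $\mathbf w$, because $h_{-\mathbf w}(u)=h_{\mathbf w}(-u)$.

Disintegrate $\bar\mu_{l+2}$ over $(x,\mathbf u)$. By (T), the resulting measures are supported in $\{|\pi_Eu\wedge\pi_Eu'|\ge1/M\}$, where $E=E(\mathbf u)$. By (4.1) and (4.2), almost all of them satisfy the hypotheses of Lemma 3.3(b). Thus $\bar\mu_{l+2}=0$, which proves $(*_{l+2})$. ∎

### 4.2 Minkowski tensors and voxelized data

**Theorem 4.2.** *Let $Z$ and $Z'$ be the unions of two random families in $\Omega_M$, and let $0\le k\le d-1$. If they have the same $(d-k+1)$-point function, then*
$$\mathbb E\int\varphi\,d\Lambda_k(Z,\cdot)=\mathbb E\int\varphi\,d\Lambda_k(Z',\cdot)$$
*for every bounded Borel function $\varphi(x,u)$ with bounded support that is even in $u$. If they have the same $(d-k+2)$-point function, this holds without the evenness condition.*

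*In particular, $\mathbb E\,\Phi_k^{r,s}(Z;V)$ is determined by $S_{d-k+1}$ for even $s$ and by $S_{d-k+2}$ for odd $s$.*

*Proof.* The $l$th summand of (2.2) is a finite sum of integrals of fixed bounded Borel functions against measures $\mu_l[P]$ with $\deg P=m-l$. For $l\ge2$ it has order at most $m+1$, by Theorem 4.1. Since $Hu=0$, the first summand is a multiple of $\int\varphi(x,-u)\,d\mu_1[\operatorname{tr}_{m-1}]$. It has order at most $m+2$, and at most $m+1$ if $\varphi$ is even in $u$. ∎

**Remark 4.3.** The proof is local. If the $n$-point functions agree on $O^n$ for an open set $O$, it gives the conclusion for all $\varphi$ with compact support in $O\times\mathbb S^{d-1}$. Hence only configurations of arbitrarily small diameter are needed.

**Corollary 4.4.** *Let $\varphi\in C_c(\mathbb R^d\times\mathbb S^{d-1})$. Put $n=d-k+1$ if $\varphi$ is even in $u$, and $n=d-k+2$ otherwise. There are polynomials $p_a$ of degree at most $n$ in finitely many voxel values $\mathbf 1_Z(z)$, $z\in a\mathbb Z^d$, such that*
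$$\sup_{\Omega_M}\Big|p_a-\int\varphi\,d\Lambda_k(Z,\cdot)\Big|\to0\qquad\text{as }a\to0.$$

*Proof.* By (R), convergence in $\Omega_M$ implies local $C^2$ convergence of the $g_i$ near their zero sets. By (T) and (2.2), the functional $F=\int\varphi\,d\Lambda_k(Z,\cdot)$ is therefore continuous. The same is true of the functionals
$$\int\psi(z_1,\dots,z_q)\prod_{j=1}^q\mathbf 1_Z(z_j)\,dz_1\cdots dz_q,\qquad\psi\in C_c,\quad0\le q\le n.$$
A signed measure annihilating all of these is $n$-null, so it annihilates $F$ by the proof of Theorem 4.2. By the Hahn–Banach and Riesz theorems, $F$ is a uniform limit of their linear combinations.

Their Riemann sums on $a\mathbb Z^d$ converge uniformly on $\Omega_M$, by (2.1) with $I=\emptyset$. A diagonal choice gives $p_a$. ∎

The proof provides neither the weights nor a rate. The diameter of the voxel tuples, measured in voxels, need not stay bounded. So there is no conflict with the bias of local algorithms [16].

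### 4.3 Unions with small angles

In a Boolean model the boundaries meet at arbitrarily small angles, so (T) fails. The order nevertheless remains finite.

**Theorem 4.5.** *Consider locally finite random families that are almost surely transversal and satisfy (R) with a fixed $M$. Suppose that, for every $R>0$, the number $N_R$ of members meeting the centered ball of radius $R$ has moments of all orders. Suppose also that the variation of $\Lambda_k(Z,\cdot)$ on bounded sets has finite mean. Within this class, $S_{2(d-k)+1}$ determines $\mathbb E\Lambda_k(Z,\cdot)$.*

*Proof.* We now define the order using signed measures $\mathbb D$ under whose variation all $N_R$ have moments of all orders. Bounds by polynomials in some $N_R$ replace uniform bounds. Orders add under products, including tensor products of measures. Indeed, if $\mathbb D$ is $(n+n')$-null and $F$ has order at most $n'$, then $F\mathbb D$ is $n$-null.

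For $l=0$ and $q=1$, condition (R) gives $|F(\eta)-F_0|\le C\eta N_R$. Each realization satisfies (T) on bounded sets with its own constant, so Lemma 3.2 still identifies the limit $F_1$. As before, $\tilde\mu_1$ has order at most two. The last argument in the proof of Lemma 3.1 shows that $\mu_1$ has order at most three.

Let $\beta$ be continuous with support in the unit ball. Let $\zeta\in C_c(\mathbb R^d;\mathbb R^d)$ be the identity on the ball of radius $2M$. If $x\in K$ lies on $\partial A_i$ and on no other boundary, and $u=\pm u_i(x)$, then
$$\eta^{1-d}\int\beta\Big(\frac{x'-x}\eta\Big)\zeta\Big(\frac{u'-u}\eta\Big)\,\tilde\mu_1(d(x',u'))\longrightarrow\pm\int_{u^\perp}\beta(w)H_iw\,dw.$$
The left side is bounded by $CN_R$. If $\beta$ is a coordinate function times a suitable radial function, the limit is $\pm$ a column of $H_i$.

For a monomial $P$ of degree $p$, let $\hat\mu_1[P]$ be $\mu_1[P]$ plus $(-1)^p$ times its image under $u\mapsto-u$. It follows that $\hat\mu_1[P]$ has order at most $2p+2$ and that $\mu_1[P]$ has order at most $2p+3$. Thus the first summand of (2.2) has order at most $2m+1$.

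Now let $l\ge2$. Let $\varphi(x,\mathbf u)$ be continuous, with compact support on which $u_1,\dots,u_l$ are linearly independent. Choose a continuous $\chi\ge0$, not identically zero, with support in $[1,2]$. Choose $\chi_0\in C_c(\mathbb R^d)$ nonnegative and equal to one on a sufficiently large centered ball. For monomials $P_1,\dots,P_l$ of total degree $m-l$, the functional
$$J_\eta=\eta^{-d(l-1)}\int\varphi(x_1,\mathbf u)\prod_{a\ne b}\chi\Big(\frac{u_b\cdot(x_b-x_a)}\eta\Big)\prod_a\chi_0\Big(\frac{x_a-x_1}\eta\Big)\prod_{a=1}^l\hat\mu_1[P_a](d(x_a,u_a))$$
has order at most $2m$.

If $u_b$ is a reversed normal, then $x_a\in K$ implies $u_b\cdot(x_b-x_a)\le C\eta^2$. The same bound holds if $x_a$ and $x_b$ lie on the same boundary. For small $\eta$, therefore, only true normals of $l$ distinct boundaries contribute.

For a fixed tuple $I$ of boundaries, $x_1$ lies within $C\eta$ of each of them, at a place where their normals are uniformly independent. By (R) and the implicit function theorem, these points form a set of area at most $C\eta^{l-1}$. Each other point ranges over an area of at most $C\eta^{d-1}$. Hence $|J_\eta|\le CN_R^l$.

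For a fixed realization, rescale the $g_i(x_1)$, $i\in I$, and the differences $x_a-x_1$ by $1/\eta$. At almost every point of $\Sigma_I\cap K$, the boundary of $K$ converges to that of the cone $W(\mathbf u)$. Thus
$$J_\eta\to\int\varphi(x,\mathbf u)\,c(\mathbf u)\,d\mu_l[P_1\cdots P_l],$$
where $c(\mathbf u)$ is the corresponding integral over the facets of this cone, per unit measure of its edge. The function $c$ is continuous and positive on the support of $\varphi$, so we can divide by it.

Consequently, for continuous integrands, the $l$th summand of (2.2) has order at most $2m$ after insertion of a continuous cutoff vanishing for small $|u_1\wedge\dots\wedge u_l|$. This summand is the part of $\Lambda_k(Z,\cdot)$ over points lying on exactly $l$ boundaries. Since its variation has finite mean on bounded sets, the cutoff can be removed by dominated convergence. ∎

The hypotheses hold for stationary Boolean models with uniformly bounded convex $C^\infty$ grains satisfying (R). Transversality follows from Sard's theorem, $N_R$ is Poisson distributed, and the variation is at most $C2^{N_R}$.

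## 5 Random sets with equal $n$-point functions

### 5.1 Optimality of the orders

The tensor $\Phi_k^{0,s}$ vanishes on all convex bodies if $s=1$, or if $k=0$ and $s$ is odd. In every other case, Theorem 4.2 cannot be improved.

**Theorem 5.1.** *Let $0\le k\le d-1$. Put $n=d-k$ if $s$ is even, and $n=d-k+1$ if $s\ge3$ is odd and $k\ge1$. For sufficiently large $M$, there are stationary random domains $Z,Z'$ satisfying (R) that have the same $n$-point function, while $\overline\Phi_k^{0,s}(Z)\ne\overline\Phi_k^{0,s}(Z')$.*

*Proof.* Write $\Phi=\Phi_k^{0,s}$. There is a smooth convex body $C$ with $\Phi(C)\ne0$. For even $s$, take a ball. For odd $s$, take the support function $1+tY$, where $Y\neq0$ is a spherical harmonic of degree $s$ and $t\ne0$ is small. Its $k$th area measure has density
$$1+tk\Big(1-\frac{s(s+d-2)}{d-1}\Big)Y+O(t^2),$$
whose integral against $Y$ is nonzero. After scaling and translation, $C\subset(0,1)^d$.

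Let $Z_0=C+\mathbb Z^d+U$, with $U$ uniform in the unit cube. For a matrix $B$ near the identity, put $Z_B=B^{-\top}Z_0$. Then
$$\overline\Phi(Z_B)=f(B):=\det B\cdot\Phi(B^{-\top}C).$$
Consider the Capelli operator
$$\mathcal C=\sum_{|I|=|J|=m}\det(B_{IJ})\det(\partial/\partial B_{IJ}),$$
where $I,J$ run over subsets of $\{1,\dots,d\}$. By stationarity, the $m$-point function of $Z_B$ depends on $B$ only through the $m-1$ row vectors $(x_j-x_1)^\top B$. Hence $\mathcal C$ annihilates it in the sense of distributions.

We claim that $\mathcal Cf=m!\,f$. By continuity of $\Phi$, it suffices to prove this for polytopes $C$. Let $G$ be a $k$-face with normal cone $N$, and let $J(B)$ be the Jacobian of $B$ on the span of $N$. The face $B^{-\top}G$ has normal cone $BN$ and volume $J(B)\mathcal H^k(G)/\det B$. Its contribution to $f$ is therefore a constant times the integral, over $v\in N\cap\mathbb S^{d-1}$, of
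$$f_v(B)=J(B)^2\psi(Bv),\qquad\psi(\xi)=\xi^s|\xi|^{-m-s}.$$

By the Cauchy–Binet formula, $\mathcal Cf_v(B)$ is the sum of the principal $m$-minors of $(\partial/\partial g_{ij})$, applied to $f_v(Bg)$ at $g=\mathrm{id}$. This sum does not depend on the orthonormal basis. So we may assume that $v=e_1$ and that the span of $N$ is spanned by $e_1,\dots,e_m$. Only the leading minor contributes. It acts on $J(B)^2\det(g)^2\psi(Bge_1)$, where $g$ is now an $m\times m$ matrix.

Cayley's identity for minors [3] states that the cofactor of $\partial/\partial g_{i1}$ maps $\det(g)^2$ to $m!\,g_{i1}\det g$. Expand the minor along its first column. Since $\det g\cdot\psi(Bge_1)$ is homogeneous of degree $1-m$ in that column, Euler's relation gives
$$m!\sum_{i=1}^m\frac\partial{\partial g_{i1}}\big(g_{i1}\det g\;\psi(Bge_1)\big)=m!\,\det g\;\psi(Bge_1).$$
This proves the claim.

Choose a smooth function $\chi$, supported near the identity, with $\int\chi f\,dB\ne0$. Mix the distributions of the $Z_B$ with the signed density $\mathcal C^*\chi$, where $\mathcal C^*$ is the formal adjoint. The resulting signed measure $\mathbb D$ has total mass zero and annihilates the $m$-point function, but it does not annihilate $\overline\Phi$. The normalized positive and negative parts of the mixing measure define $Z$ and $Z'$ for even $s$.

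For odd $s$, let $\mathbb D^c$ be the image of $\mathbb D$ under passage to the closure of the complement. By inclusion–exclusion, the $(m+1)$-point function of $\mathbb D^c$ is $(-1)^{m+1}$ times that of $\mathbb D$. Complementation reverses normals and curvatures, so it multiplies $\overline\Phi$ by $(-1)^{m-1+s}=(-1)^m$. Thus $\mathbb D+(-1)^m\mathbb D^c$ annihilates the $(m+1)$-point function but not $\overline\Phi$, and we conclude as before. ∎

These examples are mixtures of periodic sets and are not ergodic. They also show that, for large $M$, the degree in Corollary 4.4 cannot be lowered for $\varphi(x,u)=g(x)u^s$, with $\int g\ne0$ and $(k,s)$ as in Theorem 5.1.

### 5.2 Touching domains

Finally, we show that transversality cannot be replaced by the requirement that all intersections have positive reach. That requirement defines the class $\mathcal U^d$ considered in [7].

**Theorem 5.2.** *For every $n$, there are stationary random sets $Z,Z'$ with the same $n$-point function and the following properties. Each is the union of two $C^\infty$ domains that satisfy (R) with a deterministic constant and whose intersection has positive reach. Moreover, $\overline\Phi_k^{0,s}(Z)\ne\overline\Phi_k^{0,s}(Z')$ for all $k\le d-2$ and all even $s$.*

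The proof applies moment matching, in the spirit of Baddeley and Silverman [2], at infinitely many scales.

*Proof.* We may assume $n\ge d+1$. By Lagrange interpolation, there are coefficients $c_i$ such that $p(1)=\sum_{i=0}^nc_ip(iN)$ for all polynomials $p$ of degree at most $n$. For $i\ge1$ we have $c_i=O(1/N)$. Fix an integer $N$ with $\sum_{i\ge1}|c_i|\le\frac12$.

Consider the rooted tree in which every vertex has $nN$ children, and let $|t|$ be the level of a vertex $t$. Choose $\lambda>0$ and smooth functions $0\le\phi_t\le1$, supported in $(0,1)$, with two properties:

- Each $\phi_t$ is a translate of the root function, rescaled horizontally by $\lambda^{|t|}$.
- The functions of the children of $t$ have disjoint supports contained in $\{\phi_t=1\}$.

For a subtree $T$ containing the root, put
$$f_T=1-\sum_{t\in T}\big(e^{-|t|^2}-e^{-(|t|+1)^2}\big)\phi_t.$$
Each derivative of $f_T$ is bounded uniformly in $T$. Moreover $f_T\ge0$, and its zeros correspond to the infinite branches of $T$.

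Let $C_0$ be the unit ball of $\mathbb R^{d-2}$, which is a point if $d=2$. Let $0\le\beta\le1$ be a smooth, compactly supported function on $\mathbb R^{d-2}$ with $\{\beta=1\}=C_0$. Let $Q$ be a bounded open neighborhood of $[0,1]\times\operatorname{supp}\beta$. Choose smooth convex bodies $A\subset\{x_d\le0\}$ and $A'\subset\{x_d\ge1\}$ whose boundaries contain $Q\times\{0\}$ and $Q\times\{1\}$, respectively. The domains
$$A'_T=A'\cup\big\{(y,z,x_d):(y,z)\in Q,\ 1-\beta(z)(1-f_T(y))\le x_d\le1\big\}$$
satisfy (R) with a common constant, and
$$A\cap A'_T=\{f_T=0\}\times C_0\times\{0\}.$$

For a sequence $\mathbf j=(j_1,j_2,\dots)$ in $\{0,\dots,nN\}$, let every vertex of level $l-1$ independently select a uniformly random set of $j_l$ of its children. Let $\mathbb Q_{\mathbf j}$ be the distribution of the subtree reached from the root through selected vertices.

The event that $n$ given points lie in $A'_T$ depends on the selection of at most $n$ vertices of each level. The probability that $p$ given vertices of level $l$ are all selected is a polynomial of degree $p$ in $j_l$, and the levels are independent. Hence the $n$-point function of $A'_T$ under $\mathbb Q_{\mathbf j}$ is a polynomial of degree at most $n$ in each $j_l$.

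Start from $\mathbb Q_{(1,1,\dots)}$ and replace the first entry $1$ by the values $iN$, with weights $c_i$. In the terms with $i\ge1$, do the same with the second entry, and so on. No step changes the $n$-point function or the total mass. After $l$ steps, the terms without a zero entry have total variation at most $2^{-l}$. In the limit we obtain a finite signed measure $\nu$ of mass one, concentrated on finite trees, with the same $n$-point function as $\mathbb Q_{(1,1,\dots)}$.

Put $\mathbb D=\mathbb Q_{(1,1,\dots)}-\nu$ and $V_k=\Phi_k^{0,0}$. Theorem 4.2, applied to the single domain $A'_T$, gives $\int V_k(A'_T)\,d\mathbb D=0$. Under $\mathbb Q_{(1,1,\dots)}$ there is exactly one infinite branch. By additivity,
$$\int V_k(A\cup A'_T)\,d\mathbb D=-\int V_k(A\cap A'_T)\,d\mathbb D=-V_k(C_0)\ne0\qquad\text{for }k\le d-2.$$
The normalized positive and negative parts of $\mathbb D$ thus give two distributions of $A\cup A'_T$ with the same $n$-point function and different means of $V_k$.

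For each distribution, place independent copies at the sites of a sufficiently coarse lattice and apply a uniform random shift. This yields $Z$ and $Z'$. For even $s$, the complete trace of $\overline\Phi_k^{0,s}$ is a positive multiple of $\overline\Phi_k^{0,0}$, so these tensors differ as well. ∎

**Remark 5.3.** Two questions are not settled here. We do not know whether the orders of Theorem 4.2 remain valid under the weaker hypotheses of Theorem 4.5. We have also not treated unions of grains that themselves have edges, such as polytopes.
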